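\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\len}{\operatorname{len}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Copt}{C^*_{max}}
\newcommand{\step}[1]{\smallskip\noindent\textbf{#1:}}

\title{Tight bounds for scheduling stretched coupled-tasks\\
on quasi split graphs: streaming and hereditary classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Giroudeau, K\"onig, Darties and Simonin proved that scheduling stretched
coupled-tasks is $\mathcal{NP}$-complete and $5/4$-approximable on quasi split
compatibility graphs, in which an independent set is attached to a graph $G_X$ of
identical tasks. We show that, for algorithms reading the edges as a stream, the
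ratio can be lowered to $7/6$ and no further. For $n$ tasks and fixed $\eps>0$, a
randomized algorithm reaches $7/6+\eps$ with $O(\log n)$ passes and $O(n\log^3 n)$
bits. To reach $7/6-\eps$, the product of passes and memory must be $n^{2-o(1)}$.
This lower bound needs no complexity hypothesis. We also determine how far the
hardness extends towards split graphs. Let $G_X$, connected or not, range over a
hereditary class. If a bounded number of vertex deletions always leaves an edgeless
graph or a clique minus a matching, the problem is polynomial. Otherwise it has no
polynomial-time approximation scheme unless $\mathcal{P}=\mathcal{NP}$.

\noindent\textbf{Keywords:} coupled-task, compatibility graph, lower bound,
streaming, approximation.
\end{abstract}

\section{Introduction, model, previous work}

A radar measurement occupies its processor twice, for the emission and for the echo,
with a fixed delay in between. \citet{Shapiro} modeled it by a \emph{coupled-task}
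$(a_i,L_i,b_i)$: two sub-tasks of lengths $a_i$ and $b_i$, separated by an idle time
of exactly $L_i$. Since sensors may interfere, \citet{SDGK} added a
\emph{compatibility graph} $G_c$. Sub-tasks never overlap, and two tasks may be in
progress at the same time only if they are adjacent in $G_c$. A task is
\emph{stretched} if $a_i=L_i=b_i$, and this value $\alpha(i)$ is its \emph{stretch
factor}. The aim is to minimize the makespan $C_{max}$, whose optimum is denoted by
$\Copt$. \citet{DGKS} studied stretched tasks on chains, stars and layered bipartite
graphs.

Our starting point is the paper of \citet{GKDS} on \emph{quasi split graphs}. The
$n$ tasks are divided into two sets $X$ and $Y$. The $X$-tasks have a common stretch
factor, which we take as the unit of time, and they induce a graph $G_X$. The set $Y$
is independent, and $\alpha(y)\ge 3$ for all $y\in Y$. All our instances have this
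form. The graph is quasi split if moreover $G_c$ and $G_X$ are connected and $G_X$ is
not complete. In the notation of \citet{GLLRK}, the problem is
$1|\alpha,G_c=\textit{quasi split}|C_{max}$. Giroudeau et al.\ proved that it is
$\mathcal{NP}$-complete, with $\alpha(y)=4$ for all $y$. They also obtained the ratio
$5/4$ from one maximum flow followed by one maximum matching. We ask how far each of
these two results can be pushed.

For the ratio, we use a model in which such flows and matchings are cheap. A
\emph{streaming algorithm} knows the tasks and their stretch factors, reads the edges
of $G_c$ in an arbitrary order during one or more passes, and must end with a
solution in its memory. Its running time is unrestricted. It is called
\emph{semi-streaming} if it uses $n\log^{O(1)}n$ bits \citep{FKMSZ}. Matchings and
$b$-matchings, hence both steps of the $5/4$-approximation, can be approximated
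arbitrarily well with this memory and few passes \citep{AG,Assadi}.

We prove that the best ratio in this setting is $7/6$. Any smaller constant ratio
requires the product of passes and memory to be almost the size of the adjacency
matrix (Theorem~\ref{th:lower}). Any larger one is reached by a polynomial-time
randomized semi-streaming algorithm with $O(\log n)$ passes
(Theorem~\ref{th:upper}). The lower bound is unconditional, but it concerns memory:
it does not exclude a better ratio for algorithms that store the whole graph.

For the $\mathcal{NP}$-completeness, we classify all hereditary restrictions on $G_X$
when connectivity is not imposed (Theorem~\ref{th:dich}). For example, the problem is
polynomial on split graphs, and remains so if each $X$-task is incompatible with at
most one other $X$-task. It is hard to approximate if two incompatibilities are
allowed, and also if $G_X$ is a complete bipartite graph or a threshold graph.

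The proofs borrow several ideas. The graphs of \citet{RS} were used for streaming
matchings by \citet{GKK}, and were combined with set disjointness for triangle
detection by \citet{DKO}. Hiding a real witness among artificial ones by a random
permutation goes back to \citet{RW}. Packings of edges and triangles were solved
offline by \citet{CHP} and \citet{HK}, and the first step of Lemma~\ref{lem:pack} is
a version of their argument. The second step extends to these packings the sampling
and reweighting scheme that \citet{Assadi} gave for matchings.

\section{Lower bounds, complexity and approximation results}

We first describe the schedules \citep[compare][Remark~1]{DGKS}. If two $X$-tasks are
in progress together, their starting times differ by exactly $1$. They then fill an
interval of length $4$, which no third $X$-task can overlap. So $X$ is partitioned
into \emph{blocks}: \emph{pairs} of adjacent tasks, of length $4$, and \emph{single}
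tasks, of length $3$. A sub-task of $y\in Y$ does not fit in the idle time of an
$X$-task. Hence a block that overlaps $y$ lies in the idle time of $y$, and all its
tasks are adjacent to $y$. Finally, the $Y$-tasks are processed one after the other.

A solution is therefore specified by a partition of $X$ into blocks, each of them
placed either \emph{outside} or \emph{inside} a $Y$-task adjacent to all its tasks.
The blocks inside $y$ have total length at most $\alpha(y)$. Once useless idle time is
removed,
\begin{equation}\label{eq:cost}
C_{max}=3\alpha(Y)+3|X|-g,\qquad\text{where }\alpha(Y)=\sum_{y\in Y}\alpha(y),
\end{equation}
and the \emph{gain} $g$ counts $3$ for each task inside and $2$ for each pair
outside. The least total length of blocks partitioning a set $Z\subseteq X$ is
$\len(Z)=3|Z|-2\nu(Z)$, where $\nu(Z)$ is the size of a maximum matching of $G_X[Z]$.
This function is increasing under inclusion.

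\begin{theorem}\label{th:lower}
Fix $0<\eps<1/6$. Consider a randomized streaming algorithm for
$1|\alpha,G_c=\textit{quasi split}|C_{max}$ that uses $p$ passes and $s$ bits on
instances with at most $n$ tasks and $\alpha(y)=4$ for all $y\in Y$. Suppose that on
each such instance it finds, with probability at least $2/3$, a solution with
$C_{max}\le(7/6-\eps)\Copt$. Then
\[
ps\ \ge\ n^2/2^{O(\sqrt{\log n})}.
\]
\end{theorem}

\begin{proof}
We use three classical results.
\begin{enumerate}
\item[(a)] There is a set $A\subseteq\{1,\dots,\lfloor N/3\rfloor\}$ of size
$N/2^{O(\sqrt{\log N})}$ in which $a+b=2c$ implies $a=b=c$ \citep{Behrend}.
\item[(b)] For every $\eps>0$ there are $\gamma\in(0,1)$ and $D_0$ such that the
following holds for $D\ge D_0$. If all degrees of a $3$-uniform hypergraph lie in
$[(1-\gamma)D,(1+\gamma)D]$, and any two vertices share at most one hyperedge, then
some matching covers at least a fraction $1-\eps$ of the vertices \citep{FR,PS}.
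\item[(c)] Alice holds $I_1\subseteq\{1,\dots,u\}$ and Bob holds
$I_2\subseteq\{1,\dots,u\}$, with $|I_1\cap I_2|\le1$. Deciding whether
$I_1\cap I_2=\emptyset$ with error probability at most $1/3$ requires $\Omega(u)$
bits of communication, even with shared randomness \citep{KS,Razborov}.
\end{enumerate}

\step{Construction} Let $N=\lfloor(n-2)/3\rfloor$ be large, and let $X_1,X_2,Y$ be
three copies of $\mathbb{Z}_N$. Let $U$ be the set of triples
$(i,i+a,i+2a)\in X_1\times X_2\times Y$ with $i\in\mathbb{Z}_N$ and $a\in A$. Every
vertex is in $|A|$ triples, and two vertices are in at most one. Consider the graph
formed by the three sides of all triples. Each of its triangles gives
$a+b\equiv2c\pmod N$ with $a,b,c\in A$. Both members lie between $2$ and $2N/3$, so
$a=b=c$. The triangles of this graph are thus exactly the triples of $U$.

Put $D=\lceil\log^2N\rceil$, $q=DN$ and $u=|U|-q$, so that
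$u=N^2/2^{O(\sqrt{\log N})}$. Given an input $(I_1,I_2)$ of (c), let
$I_0=\{u+1,\dots,u+q\}$. The players share a uniformly random bijection
$\varphi:\{1,\dots,u+q\}\to U$. They define an instance with
$X=X_1\cup X_2\cup\{z,z'\}$ and $\alpha(y)=4$ for all $y$, with the following edges.
\begin{itemize}
\item For each $i\in I_1\cup I_0$, Alice creates the side of $\varphi(i)$ between
$X_1$ and $X_2$. She also joins $z$ to all other $X$-tasks, and $z'$ to all
$Y$-tasks.
\item For each $i\in I_2\cup I_0$, Bob creates the two other sides of $\varphi(i)$.
\end{itemize}
The stream lists the edges of Alice and then those of Bob, each in lexicographic
order. Thanks to $z$ and $z'$, the graph is quasi split. Neither of these two tasks is
in a triangle with a $Y$-task. Hence the triangles of $G_c$ that meet $Y$ are exactly
the triples of $\varphi\bigl((I_1\cap I_2)\cup I_0\bigr)$.

\step{A good solution uses many triangles} The set $\varphi(I_0)$ is a uniform
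$q$-subset of $U$. The number of its triples through a given vertex is hypergeometric
with mean $D$. By the Chernoff bound, which also holds without replacement
\citep{Hoeffding}, it differs from $D$ by more than $\gamma D$ with probability at most
$2e^{-\gamma^2D/3}=o(1/N)$. So, by (b), with probability $1-o(1)$ the set
$\varphi(I_0)$ contains at least $(1-\eps)N$ disjoint triples. Each of them gives a
pair inside a $Y$-task. Pairing $z$ with $z'$ outside, we obtain
\[
\Copt\le12N+6\eps N+4 .
\]

Now take any solution, and let $t$ be the number of triangles that it \emph{uses},
that is, its number of pairs inside. Give weight $1$ to each $X$-task and weight $2$ to
each $Y$-task. A $Y$-task holds at most one block. An outside pair gains its weight
$2$. A single task inside $y$ gains $3$, which is its weight plus that of $y$. A pair
inside $y$ gains $6$, which exceeds the weight of the triangle by $2$. Therefore
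$g\le|X|+2N+2t$, and \eqref{eq:cost} gives $C_{max}\ge14N-2t$. For large $N$,
\[
(7/6-\eps)(12N+6\eps N+4)\le14N-4\eps N .
\]
So, with probability at least $1/2$, the algorithm returns a solution with
$t\ge2\eps N$.

\step{The protocol} The players simulate the algorithm by exchanging its memory,
which costs $O(ps)$ bits. Bob then sends the indices $i\in I_2$ such that the output
uses $\varphi(i)$. A solution uses at most $N$ triangles, and he sends nothing if there
are more. Alice reports an intersection if one of these indices is in $I_1$. Such a
report is never wrong.

Suppose that $I_1\cap I_2=\{i^*\}$. Condition on the two sets
$\varphi(I_1\cup I_0)$ and $\varphi(I_2\cup I_0)$, and on the random choices of the
algorithm. This fixes the stream and the output, while $\varphi(i^*)$ remains uniform
among the $q+1$ triples common to the two sets. The intersection is therefore reported
with probability at least
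\[
\frac12\cdot\frac{2\eps N}{q+1}\ \ge\ \frac{\eps}{2D}.
\]
Hence $\lceil4D/\eps\rceil$ independent repetitions solve the problem in (c). It
follows that $D\,(ps+N\log N)=\Omega(u)$, which proves the theorem.
\end{proof}

We return for a moment to ordinary algorithms. Let $\mathcal{C}$ be a
\emph{hereditary} class of graphs, that is, a class closed under isomorphism and
vertex deletion. Let $\Pi(\mathcal{C})$ be the scheduling problem with
$G_X\in\mathcal{C}$, where $G_X$ may be complete and connectivity is not required. Let
$\Pi_4(\mathcal{C})$ be its restriction to $\alpha(y)=4$ for all $y$. We say that
$\mathcal{C}$ is \emph{close to} a class $\mathcal{D}$ if, for some constant $k$, every
graph of $\mathcal{C}$ has a set of at most $k$ vertices whose deletion leaves a graph
of $\mathcal{D}$. Edgeless graphs count as complete multipartite graphs with one part.

\begin{theorem}\label{th:dich}
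There is a constant $\rho>1$ such that the following holds for every hereditary class
$\mathcal{C}$.
\begin{enumerate}
\item If $\mathcal{C}$ is close to the complete multipartite graphs, then
$\Pi_4(\mathcal{C})$ is polynomial. Otherwise it is $\mathcal{NP}$-hard to approximate
within $\rho$.
\item If $\mathcal{C}$ is close to the class formed by the edgeless graphs and the
cliques minus a matching, then $\Pi(\mathcal{C})$ is polynomial. Otherwise it is
$\mathcal{NP}$-hard to approximate within $\rho$, even if all $Y$-tasks have the same
stretch factor.
\end{enumerate}
\end{theorem}

\begin{proof}
\step{Polynomial cases} Find the at most $k$ vertices to delete by exhaustive search.
Enumerate the blocks containing them and the positions of these blocks, which gives
$n^{O(k)}$ possibilities. For each feasible one, remove these blocks, and let
$\kappa_y$ be the idle time left in $y$. The remaining $X$-tasks induce a complete
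multipartite graph. We must partition them into sets $Z_y$ of neighbors of $y$ with
$\len(Z_y)\le\kappa_y$, and an outside set $Z_0$ with $\len(Z_0)$ minimum.

If $Z$ has $\ell$ elements and its largest intersection with a part has size $\mu$,
then $\nu(Z)=\min(\lfloor\ell/2\rfloor,\ell-\mu)$. Thus
\begin{equation}\label{eq:len}
\len(Z)=\max\bigl(2\ell+(\ell\bmod2),\ \ell+2\mu\bigr),
\end{equation}
which is nondecreasing in $\ell$ and $\mu$. The sets with at most $\ell$ elements, and
at most $\mu$ in each part, form a matroid $\mathcal{M}(\ell,\mu)$.

The sets with $\len(Z)\le\kappa$ form $\mathcal{M}(0,0)$ if $\kappa<3$,
$\mathcal{M}(1,1)$ if $3\le\kappa<4$, and $\mathcal{M}(2,1)$ if $4\le\kappa<6$. The
case $\kappa\ge6$ arises only in item~2, and there they form a uniform matroid. This is
clear if the graph is edgeless. If all parts have size at most $2$, the second term of
\eqref{eq:len} exceeds the first only for $\ell=\mu=2$, when it equals $6\le\kappa$.

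So the allowed sets $Z_y$ form a matroid for each $y$. For each pair $(\ell,\mu)$, the
matroid partition algorithm of \citet{Edmonds} finds in polynomial time a partition
with $Z_0\in\mathcal{M}(\ell,\mu)$, if there is one. The best solution found is
optimal.

\step{Obstructions} An \emph{obstruction of type 1} consists of three vertices
$a,b,c$ among which $ab$ is the only edge. An \emph{obstruction of type 2} consists of
an independent set $\{c,d,e\}$ and two vertices $a,b$, each adjacent to $c$, $d$ and
$e$. A graph with no obstruction of type~1 is complete multipartite. If it has none of
type~2 either, then all its parts have size at most $2$, or one part contains all
vertices but at most one. Deleting a maximal family of disjoint obstructions leaves no
obstruction of the types considered. So in the remaining case of item~1, the graphs of
$\mathcal{C}$ contain arbitrarily many disjoint obstructions of type~1. In the
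remaining case of item~2, this holds for one of the two types. Fix such a type.

Given disjoint obstructions $O_1,O_2,\dots$, color each pair $i<j$ by the labeled
graph induced on $O_i\cup O_j$. There are finitely many colors. By Ramsey's theorem,
one fixed color has arbitrarily large monochromatic families in $\mathcal{C}$. Since
$\mathcal{C}$ is hereditary, this color lets us write down, in time polynomial in $K$,
a graph of $\mathcal{C}$ whose vertices are partitioned into $K$ obstructions. This
graph will be $G_X$.

\step{Source problem} For some constant $\delta>0$, it is $\mathcal{NP}$-hard to
distinguish satisfiable formulas from formulas in which every assignment violates at
least a fraction $\delta$ of the clauses, even if clauses have at most three literals
and each variable occurs twice positively and once negatively. Indeed, such a gap holds
for 3SAT with five occurrences of each variable \citep{Feige}. As in \citet{Tovey},
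replace each variable by five copies on a cycle of implications, and negate copies
where needed. A cycle with unequal values violates a clause and concerns only five
original clauses, so a constant gap remains.

\step{Reduction} Take such a formula with $m$ clauses. We use one obstruction for
each variable, each clause and each occurrence of a variable. All $Y$-tasks have stretch
factor $4$ for type~1, and $9$ for type~2. The \emph{residents} of a $Y$-task will be
neighbors of it that have no other neighbor in $Y$.

For each variable, create a $Y$-task adjacent to the whole obstruction of the variable.
The tasks $a,b$ are the \emph{ports} of the positive occurrences, and $c$ is the port
of the negative one. For type~2, the tasks $d,e$ are residents. Together with its
residents, this $Y$-task can hold $\{a,b\}$ or $\{c\}$, but neither $\{a,c\}$ nor
$\{b,c\}$. Indeed the four lengths are $4,3,6,6$ for type~1 and $8,9,10,10$ for type~2.

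A \emph{link} between two $X$-tasks $v,w$ is a $Y$-task adjacent to $v$, $w$ and a set
$R$ of residents, which can hold $R\cup\{v\}$ and $R\cup\{w\}$ but not $R\cup\{v,w\}$.
A \emph{chain} from $v$ to $w$ is a sequence of distinct tasks $v=v_0,\dots,v_l=w$ with
a link between any two consecutive ones. We claim that any two tasks $v,w$ outside an
obstruction $O$ can be joined by a chain of at most four links, whose inner tasks and
residents are distinct vertices of $O$.
\begin{itemize}
\item \emph{Type 1.} Two nonadjacent tasks can be linked with $R=\emptyset$. Two tasks
with a common neighbor $r$ can be linked with $R=\{r\}$. If $a$ is adjacent to $v$ and
$w$, one link is enough. Otherwise, by symmetry, $a$ is not adjacent to $w$, and we link
$a$ to $w$. If $v$ is not adjacent to $a$, or is adjacent to both $a$ and $b$, we link
$v$ to $a$. In the last case $v$ is not adjacent to $b$, and we use the chain
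$v,b,c,a,w$.
\item \emph{Type 2.} Any three tasks fit in a $Y$-task, five never do, and four fit
exactly when they have a perfect matching. If $\{d,e,v,w\}$ has no perfect matching,
link $v$ to $w$ with $R=\{d,e\}$. Otherwise each of $v,w$ has a neighbor in $\{d,e\}$,
and we link them with $R=\{a,d,e\}$.
\end{itemize}
For each clause, choose one \emph{clause task} in its obstruction. Join it by a chain
to the port of each occurrence in the clause, using the obstruction of that occurrence.
Finally, give a private $Y$-task to each $X$-task that still has no neighbor in $Y$. We
have $L:=3\alpha(Y)=O(m)$, with a constant independent of $\mathcal{C}$.

Suppose that the formula is satisfiable. Put every resident, and every task with a
private $Y$-task, inside its only neighbor in $Y$. Choose a true occurrence in each
clause. Its port goes in the $Y$-task of its variable, and each earlier task $v_i$ of
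its chain goes in the link to $v_{i+1}$. In all other chains, each $v_i$ with $i\ge1$
goes in the link to $v_{i-1}$. No task is outside, so $\Copt=L$.

Conversely, consider a solution with $o$ tasks outside, so that $C_{max}\ge L+2o$. Set
a variable to true if and only if its $Y$-task holds $a$ or $b$. Call a clause
\emph{spoiled} if an outside task belongs to its obstruction, or to that of one of its
occurrences or variables. At most $3o$ clauses are spoiled. The task of any other
clause lies in the first link of one of its chains. This link also holds its residents,
so $v_1$ is forced into its other neighbor in $Y$, and so on along the chain. The port
thus lies in the $Y$-task of its variable, together with the residents of that task,
and the corresponding literal is true. If every assignment violates at least $\delta m$
clauses, we get $\Copt\ge L+2\delta m/3$. This gives the constant $\rho$.
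\end{proof}

The hard instances become quasi split, with a constant gap, if we add one $X$-task
adjacent to all other $X$-tasks and give it a private $Y$-task. So the connectivity
required by \citet{GKDS} costs only one extra vertex of $G_X$.

It remains to reach the ratio $7/6$. Triangles cannot be ignored: on disjoint triangles
with $\alpha(y)=4$, a solution that uses none of them has length at least
$\frac54\Copt$. On the other hand, the proof of Theorem~\ref{th:lower} shows that a
semi-streaming algorithm with few passes may be unable to find many. The next lemma
finds triangles when they are needed to cover vertices that edges alone would miss.

Let $H$ be a graph in which some vertices are \emph{marked}. A \emph{packing} is a
family of vertex-disjoint edges and triangles, each triangle containing a marked
vertex. It is \emph{perfect} if it covers all vertices.

\begin{lemma}\label{lem:pack}
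Fix $0<\eta<1$. Let $H$ have $h$ vertices, with its marks known and its edges given as
a stream. A polynomial-time randomized algorithm with $O(\log h)$ passes and
$O(h\log^3h)$ bits finds a packing which, with probability at least $5/6$, covers at
most $5\eta h$ vertices fewer than a best packing.
\end{lemma}

\begin{proof}
We may assume that $h$ is large, since otherwise we store $H$. Call a connected
component \emph{bad} if it has at most $1/\eta$ vertices and no perfect packing. This is
tested by exhaustive search.

\step{Offline step} For any spanning subgraph $F$ of $H$, we can compute in polynomial
time a packing $P$ of $F$, a vertex set $S$ and a family $\mathcal{K}$ of bad components
of $F-S$ such that
\begin{equation}\label{eq:dual}
P\text{ misses at most }|\mathcal{K}|-|S|+\eta h\text{ vertices.}
\end{equation}
Indeed, the Gallai--Edmonds theorem \citep[Chapter~3]{LP} gives in polynomial time a set
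$B$ with three properties. Each even component of $F-B$ has a perfect matching. Each odd
component has one after the deletion of any one vertex. The vertices of $B$ can be
matched to distinct odd components adjacent to them.

Take a maximum matching between $B$ and the bad components of $F-B$, which are all odd.
Suppose that it leaves $\Delta$ of them unmatched. By the deficiency form of Hall's
theorem, some family $\mathcal{K}$ of bad components has a neighborhood $S\subseteq B$
with $|\mathcal{K}|-|S|=\Delta$. Its members are components of $F-S$. Using augmenting
paths, extend the matching to a matching of all of $B$ into the odd components. Matched
components stay matched. We can now cover $B$, the even components and the matched odd
components by edges. In an unmatched odd component, use a perfect packing if the
component has at most $1/\eta$ vertices and is not bad, and otherwise miss one vertex.
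At most $\eta h$ components have more than $1/\eta$ vertices, so \eqref{eq:dual} holds.

\step{Rounds} We run $J=\lceil(4\log_2h+2)/\eta\rceil$ rounds and keep a growing set of
stored edges. Round $j$ produces a graph $F_j$ and a set $S_j$. An edge of $H$
\emph{crosses} round $j$ if it joins two different components of $F_j-S_j$. The weight
of an edge in round $j$ is $2^i$, where $i$ is the number of earlier rounds that it
crosses. Round $j$ has two passes.
\begin{enumerate}
\item By reservoir sampling, draw $\lceil2h\ln(h+1)/\eta\rceil$ edges independently,
with probabilities proportional to their weights, and store them. Let $F_j$ be the graph
of all stored edges. Apply the offline step to get $P_j,S_j,\mathcal{K}_j$. Record $S_j$
and the vertex sets of the components of $F_j-S_j$.
\item Store every edge that has both ends in the same member of $\mathcal{K}_j$. Those
not in $F_j$ are called \emph{new} in round $j$.
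\end{enumerate}
We return the packing $P_j$ that covers the most vertices. The records determine the
weight of an edge when it is read. The second pass stores at most $h/\eta$ edges, so the
total memory is $O(h\log^3h)$ bits.

\step{Analysis} There are at most $(h+1)^h$ choices of a vertex set and a partition of
the other vertices. Suppose that, for one choice, the edges joining different classes
carry more than a fraction $\eta$ of the total weight. Then the sample avoids them with
probability at most $(h+1)^{-2h}$. No edge sampled in round $j$ crosses round $j$. So,
with probability at least $1-J(h+1)^{-h}\ge5/6$, each round multiplies the total weight
by at most $1+\eta$. The final weight of any edge is then at most $h^2(1+\eta)^J$. An
edge is new at most once. Hence the number of rounds in which it crosses or is new is at
most
\[
2\log_2h+J\log_2(1+\eta)+1\le2\eta J .
\]

Let $Q$ be a best packing of $H$. Its members contain at most $h$ edges in all. So there
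is a round $j$ in which at most $2\eta h$ of these edges cross or are new. They touch at
most $4\eta h$ members of $\mathcal{K}_j$. Let $K$ be any other member. Every edge of
$Q$ that meets $K$ either belongs to $F_j[K]$ or goes to $S_j$. Since $K$ is bad, either
$Q$ misses a vertex of $K$, or an edge of $Q$ joins $K$ to $S_j$. A vertex of $S_j$
cannot be joined in this way to two such members, because it would lie in a triangle of
$Q$ whose third side crosses round $j$ and touches them. Thus $Q$ misses at least
$|\mathcal{K}_j|-4\eta h-|S_j|$ vertices. We conclude by \eqref{eq:dual}.
\end{proof}

\begin{theorem}\label{th:upper}
Fix $0<\eps<1$. The problem $1|\alpha,G_c=\textit{quasi split}|C_{max}$ admits a
polynomial-time randomized streaming algorithm with $O(\log n)$ passes and
$O(n\log^3n)$ bits, besides the stretch factors, which finds with probability at least
$2/3$ a solution with $C_{max}\le(7/6+\eps)\Copt$. The $Y$-tasks may have different
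stretch factors.
\end{theorem}

\begin{proof}
We have $\Copt\ge3\alpha(Y)$. If $\alpha(Y)\ge6|X|$, processing all tasks one after the
other already gives the ratio $7/6$. Assume therefore that $\alpha(Y)<6|X|$.

Build a graph $H$ from $G_c$ by replacing each $y\in Y$ with
$\lfloor\alpha(y)/3\rfloor$ nonadjacent copies, called its \emph{slots}. If
$4\le\alpha(y)<6$, mark the only slot of $y$. The stream of $H$ is generated from that of
$G_c$. The number $h$ of vertices of $H$ is at most $3|X|$. Also $h\le\Copt/2$, because
the sub-tasks have total length $2|X|+2\alpha(Y)$.

Every packing $P$ of $H$ defines a solution. An edge within $X$ is an outside pair. An
edge to a slot of $y$ is a single task inside $y$. A triangle containing the slot of $y$
is a pair inside $y$. The other $X$-tasks are single and outside. The gain of this
solution is at least
\[
\omega(P)=(\text{number of vertices covered by }P)+(\text{number of slots covered by }P).
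\]

\step{A good packing exists} Let $g^*$ be the gain of an optimal solution. We construct
a packing $Q$ with
\begin{equation}\label{eq:Q}
\omega(Q)\ge g^*-\alpha(Y)/2 .
\end{equation}
Outside pairs become edges of $Q$, with no loss. Let $y$ hold $k$ pairs and $r$ single
tasks. Then $4k+3r\le\alpha(y)$, so $y$ has at least $k+r$ slots. We show that the loss
at $y$ is at most $\alpha(y)/2$.

Each single task is matched to a slot, with no loss. The pairs are treated two at a time,
using two slots: the tasks of one pair are matched to these slots, and the other pair
becomes an edge of $Q$. This contributes $8$ to $\omega(Q)$ instead of a gain of $12$.
If $k$ is even, the loss is $2k\le\alpha(y)/2$. If $k$ is odd, one pair is left, and
there are two cases.
\begin{itemize}
\item If $y$ has more than $k+r$ slots, match both tasks of this pair to slots. There is
no further loss.
\item Otherwise $4k+3r\le\alpha(y)<3(k+r+1)$, so $k=1$. If $r=0$, the slot of $y$ is
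marked and forms a triangle with the pair. The loss is $2\le\alpha(y)/2$. If $r\ge1$,
then $\alpha(y)\ge7$. Match one task of the pair to the last slot, with a loss of
$3\le\alpha(y)/2$.
\end{itemize}

\step{Algorithm} Let $\eta=\eps/4$. Apply Lemma~\ref{lem:pack} to $H$ to get a packing
$P$. Apply it also to the bipartite graph of the edges between $X$ and the slots, to get
a matching $M$. While some edge $x\sigma$ of $M$ has its slot $\sigma$ uncovered by $P$,
do the following. If $x$ is in an edge of $P$, delete this edge. If $x$ is in a triangle
of $P$, replace the triangle by its side opposite to $x$. Then add $x\sigma$ to $P$.
Return the solution defined by the final packing.

Each exchange increases the number of edges of $M$ that are members of $P$, so there are
at most $|M|$ exchanges. None decreases the number of covered vertices, and at the end
$P$ covers at least $|M|$ slots.

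With probability at least $2/3$, both applications of the lemma succeed. Then $P$ covers
at most $5\eta h$ vertices fewer than $Q$. The slots covered by $Q$ can be matched to $X$,
so their number is at most $|M|+5\eta h/2$. Hence $\omega(P)\ge\omega(Q)-8\eta h$. By
\eqref{eq:cost} and \eqref{eq:Q},
\[
C_{max}\le\Copt+\frac{\alpha(Y)}2+8\eta h\le\Bigl(1+\frac16+\eps\Bigr)\Copt .
\]

\step{Tightness} By Theorem~\ref{th:lower}, the constant $7/6$ cannot be lowered by a
semi-streaming algorithm, even with $n^{1-\beta}$ passes for a fixed $\beta>0$ and with
unlimited running time. The exponent $2$ in that theorem is also optimal, since one pass
and $O(n^2)$ bits are enough to store $G_c$ and search for an optimal solution.
\end{proof}

\end{document}
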